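\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tcom}{t^{\mathrm{com}}}
\newcommand{\tcmp}{t^{\mathrm{cmp}}}

\begin{document}

\title{How Much Adaptation Speeds Up Federated Learning --- Minimax Rounds and Learning Time for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-Agnostic Meta-Learning (MAML) is added to Federated Learning (FL) in the hope that a short adaptation on each device will shorten training. Convergence bounds for one algorithm on its own surrogate objective do not say how large this benefit can be. In this paper, we determine it for convex losses on a ball of radius $R$. We take the worst case over the dimension and over arbitrarily heterogeneous populations, with uniformly sampled users and equally reliable uplinks. Let the losses be $L$-smooth with gradient variance $\sigma^2$, let $M\ge1$ uploads be decoded per round on average, and let adaptation use $\tau$ steps and $s$ samples. Put $K_0=\sqrt{LR^2/\epsilon}$ and $\Gamma=\min\{\tau,\sqrt{sL\epsilon}/\sigma\}$. If $\Gamma\ge1$ and the training sample size is unrestricted, the optimal number of rounds for coming within $\epsilon$ of the best common model is $\Theta(1+K_0/\Gamma+K_0^2/(M\Gamma^2))$. If $\Gamma<1$, or without adaptation, $\Omega(K_0)$ rounds are necessary. Adaptation steps can therefore divide the number of rounds, but a single step cannot improve on the order $K_0$. The lower bounds cover all randomized protocols with unlimited message sizes. The upper bound is attained by a Hessian-free algorithm that learns one initial model. For large cohorts and bounded gradients, we also determine the optimal learning time up to a logarithmic factor, provided that adaptation uses no more samples than one training round.
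\end{abstract}

\begin{IEEEkeywords}
Fast adaptation, federated learning, meta-learning, minimax lower bounds, mobile edge networks
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) lets mobile user equipments (UEs) train a model through a base station (BS) while their data stay local~\cite{mcmahan}. Every round needs an uplink transmission, so one would like to replace rounds by local computation. Heterogeneous data obstruct this exchange. For smooth convex losses, a common model has worst-case error of order at least $1/K^2$ after $K$ rounds, however many local steps are taken~\cite{arjevani,wps,patel}.

Model-Agnostic Meta-Learning (MAML)~\cite{finn} changes what is delivered. The BS learns an initial model, and each UE adapts it with a few samples~\cite{jiang,fallah}. You \emph{et al.}~\cite{you} asked by how much, and under which conditions, this makes FL faster in an edge network. They tuned the sample sizes, transmit powers and number of rounds of one-step MAML, and reported shorter learning times than for FedAvg. Their analysis, like those of~\cite{fallah,wang}, bounds the gradient norm of the MAML objective. Conventional FL minimizes a different function, so such a bound cannot compare the two approaches. A comparison needs a target that both share, together with lower bounds for all algorithms.

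Several lines of work come close. Proximal surrogates for adaptation were developed in~\cite{denevi,zhou,dinh}. The guarantees of Denevi \emph{et al.}~\cite{denevi} and Khodak \emph{et al.}~\cite{khodak} concern the actual loss after adaptation, for Lipschitz tasks processed one at a time. They do not determine how many rounds are needed when UEs work in parallel. Hanzely \emph{et al.}~\cite{hanzely0,hanzely} showed that a more personalized penalized objective needs less communication, and proved matching bounds for that fixed objective. Related trade-offs are studied in~\cite{charles,yu}. These results leave open what the best protocol can do for a UE that took no part in training and has a limited adaptation budget. For identical UEs, the minimax rate under intermittent communication was found, up to logarithms, by Woodworth \emph{et al.}~\cite{wbss}.

We measure every protocol by the true loss of the models that the UEs finally use. For convex losses, the answer takes a simple form. Suppose that $M$ uploads are decoded per round and that the models we compete with lie at root-mean-square distance at most $\Delta$ from a common center. Then training acts as if it had placed every UE at distance
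\begin{equation}\label{eq:rho}
\rho=\Delta+\frac RK+\frac{R}{\sqrt{MK}}
\end{equation}
from its target, where $R$ is the radius of the model domain.

Our contributions, all within the model of Section~\ref{sec:2}, are as follows.
\begin{itemize}
\item We design an algorithm for $L$-smooth convex losses whose excess loss is
\[
O\Big(\frac{L\rho^2}{\tau^2}+\frac{\sigma\rho}{\sqrt s}+\frac{\sigma R}{\sqrt{Kd}}\Big).
\]
Here adaptation has $\tau$ steps and $s$ samples, and each training UE uses $d\ge\max\{s,12\tau\ln(eK)\}$ samples per round. No similarity between the gradients or Hessians of different UEs is assumed.
\item We prove lower bounds, in high dimension and for large populations, that match up to a constant whenever this rate is at most $LR^2/(K\ln(en))^2$, where $n$ is the cohort size. They allow the BS to send anything, including preconditioners, lists of models or learned optimizers. The main construction makes the obstacle to communication and the obstacle to adaptation multiply.
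\item We deduce the optimal number of rounds above a threshold on $s$, and show that below the threshold the conventional lower bound persists. We also obtain the learning time for large cohorts with bounded gradients, and the minimax rate for Lipschitz losses.
\end{itemize}
Unlike~\cite{you}, we assume convexity, and we make no claim about stationary points of non-convex objectives.

Section~\ref{sec:2} gives the model. Section~\ref{sec:3} states the bounds and their consequences. Section~\ref{sec:4} develops and analyzes the algorithm. Section~\ref{sec:5} compares learning times, and Section~\ref{sec:6} concludes. The lower bounds are proved in the Appendix.

\section{System Model and Problem Formulation}\label{sec:2}

\subsection{A Common Target for FL and MAML}

A BS serves a finite population $\mathcal U$ of UEs, and $\E_i$ denotes the average over $i\in\mathcal U$. UE $i$ has a convex loss $f_i:\mathbb R^m\to\mathbb R$. Models belong to $\W=\{w:\|w\|\le R\}$. For $0\le\Delta\le R$, let
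\begin{align}
f^*_\Delta=\min\big\{\E_if_i(u_i):\ &w,u_i\in\W,\nonumber\\
&\E_i\|u_i-w\|^2\le\Delta^2\big\}.\label{eq:bench}
\end{align}
Thus $f_0^*$ is the loss of the best common model, which is the goal of conventional FL. If the individual minimizers lie within $\Delta$ of some center, then $f^*_\Delta$ is the best possible personalized loss.

When UE $i$ ends with the model $\theta_i\in\W$, the \emph{excess loss} is $\E[\E_if_i(\theta_i)]-f^*_\Delta$.

\subsection{Machine Learning Model}

By spending one sample, UE $i$ obtains an unbiased estimate $\tilde\nabla f_i(w)$ of $\nabla f_i(w)$ at a point $w\in\W$ of its choice. Samples are independent, and they are the only access to $f_i$. For a non-smooth loss, $\nabla f_i$ denotes a subgradient.

During training, a selected UE may spend $d$ samples per round, at adaptively chosen points. After training, every UE may adapt. Adaptation consists of $\tau$ successive batches of $s/\tau$ queries, where each batch may depend on the earlier ones. One-step MAML has $\tau=1$. Throughout, $\tau\le s\le d$ and $\tau$ divides $s$. In \emph{conventional FL} there is no adaptation, and all UEs use one model chosen by the BS.

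\subsection{Communication and Computation Model}

In each of $K$ rounds, the BS broadcasts a message and a fresh uniformly random cohort of $n\le|\mathcal U|$ UEs is selected. Each selected UE spends its samples and uploads a message. Each upload is decoded with probability $q$, independently of everything else. We put $M=nq$ and assume $M\ge1$. After round $K$, the BS makes a final broadcast and the UEs adapt.

A \emph{protocol} specifies all messages, queries and outputs by arbitrary measurable rules. It may use randomness and memory, and it knows all scalar parameters. Message sizes are unlimited, although our algorithm sends only one vector at a time.

A sample takes time $\tcmp$ and an upload takes time $\tcom$. As in~\cite{you}, downlink time is neglected. The transmit power enters through $q$ and $\tcom$, and our results hold for every fixed choice of it.

\subsection{Problem Formulation}

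For a given class of losses, let
\[
\mathcal E=\sup_m\ \inf_{\text{protocols}}\ \sup_{\text{populations}}\ \text{excess loss},
\]
where a population includes its gradient estimators. The learning time problem is
\begin{equation}
\min_{K,d}\ K(\tcom+d\,\tcmp)\qquad\text{s.t.}\quad\mathcal E\le\epsilon.\tag{P1}
\end{equation}
The choice of algorithm is part of (P1). Adaptation takes no longer than one round, so its time is omitted.

\section{Convergence Analysis of FL with Adaptation}\label{sec:3}

\subsection{Preliminaries}

The letters $c$ and $C$ denote positive absolute constants whose values may change.

\begin{defn}
The \emph{effective distance} after $K$ rounds is the number $\rho$ in~\eqref{eq:rho}.
\end{defn}

\begin{assum}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $\E\|\tilde\nabla f_i(w)-\nabla f_i(w)\|^2\le\sigma^2$ on $\W$.
\end{assum}

We also consider the following alternative, which needs no smoothness.

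\begin{assum}\label{as:lip}
$\E\|\tilde\nabla f_i(w)\|^2\le\sigma^2$ on $\W$ for every $i$.
\end{assum}

\subsection{Analysis of Convergence Bounds}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:smooth} hold and let $d\ge12\tau\ln(eK)$. For every population and every dimension, Algorithm~\ref{alg} has excess loss at most $C\mathcal B$, where
\begin{equation}\label{eq:B}
\mathcal B=\frac{L\rho^2}{\tau^2}+\frac{\sigma\rho}{\sqrt s}+\frac{\sigma R}{\sqrt{Kd}}.
\end{equation}
Under Assumption~\ref{as:lip}, with $\tau=s$ and $d\ge12\ln(eK)$, the same holds with $L=0$.
\end{thm}

\begin{IEEEproof}
See Section~\ref{sec:4}.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{as:smooth},
\begin{align}
\mathcal E\ge c\bigg[&\frac{L\rho^2}{\tau^2}+\min\Big\{\frac{\sigma\rho}{\sqrt s},\,L\rho^2\Big\}\nonumber\\
&+\min\Big\{\frac{\sigma R}{\sqrt{Kd}},\,\frac{LR^2}{K^2\ln^2(en)}\Big\}\bigg].\label{eq:lower}
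\end{align}
For conventional FL, $\mathcal E\ge cL\rho^2$. These bounds are witnessed, in sufficiently high dimension, by populations of $4Kn$ UEs with $f_i\ge0$ and $f^*_\Delta=0$. The populations used for the last two terms of~\eqref{eq:lower} also satisfy Assumption~\ref{as:lip}.
\end{thm}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Since $\rho\ge R/K$, the two theorems give, for $d\ge12\tau\ln(eK)$,
\[
c\min\Big\{\mathcal B,\frac{LR^2}{K^2\ln^2(en)}\Big\}\le\mathcal E\le C\mathcal B.
\]
Hence, if any protocol beats the conventional rate $LR^2/K^2$ by more than a factor $C\ln^2(en)$, then Algorithm~\ref{alg} is optimal up to a constant.

\subsection{Discussions}

For a target $0<\epsilon\le LR^2$, define
\[
K_0=\sqrt{\frac{LR^2}{\epsilon}},\qquad
\Gamma=\min\Big\{\tau,\frac{\sqrt{sL\epsilon}}{\sigma}\Big\}.
\]

\begin{cor}\label{cor:rounds}
Let Assumption~\ref{as:smooth} hold and let $\Delta=0$. Let $K^*$ be the least $K\ge1$ such that $\mathcal E\le\epsilon$ for some $d$. If $\Gamma\ge1$, then
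\[
K^*=\Theta\Big(1+\frac{K_0}{\Gamma}+\frac{K_0^2}{M\Gamma^2}\Big).
\]
If $\Gamma<1$, and also for conventional FL, $K^*\ge cK_0$.
\end{cor}

\begin{IEEEproof}
Put $r=\max\{1,\Gamma\}\sqrt{\epsilon/L}$. If $\Gamma=\tau$, the first term of~\eqref{eq:lower} equals $\epsilon\rho^2/r^2$. Otherwise, the second term is at least $\epsilon\min\{\rho/r,\rho^2/r^2\}$. In both cases, $\mathcal E\le\epsilon$ forces $\rho\le Cr$. For conventional FL, the same holds with $r=\sqrt{\epsilon/L}$.

Conversely, if $\Gamma\ge1$, the first two terms of~\eqref{eq:B} sum to at most $\epsilon(\rho^2/r^2+\rho/r)$. So $\rho\le cr$ suffices when $d$ is large. It remains to solve~\eqref{eq:rho} for $K$.
\end{IEEEproof}

For $M\ge K_0$, reducing the rounds from $K_0$ to $K_0/g$, where $1\ll g\le K_0$, therefore takes on the order of $g$ adaptation steps and $g+g^2\sigma^2/(L\epsilon)$ adaptation samples. Neither resource can replace the other.

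\begin{cor}\label{cor:lip}
Under Assumption~\ref{as:lip}, with $\tau=s$ and $d\ge12\ln(eK)$,
\[
\mathcal E=\Theta\bigg(\frac{\sigma}{\sqrt s}\Big(\Delta+\frac RK+\frac R{\sqrt{MK}}\Big)+\frac{\sigma R}{\sqrt{Kd}}\bigg).
\]
\end{cor}

\begin{IEEEproof}
Use Theorem~\ref{thm:upper}. For the converse, use the last two terms of~\eqref{eq:lower} with $L$ so large that each minimum equals its first entry.
\end{IEEEproof}

\begin{rem}
The gain is not caused by a weak benchmark. For $\Delta=0$, the hard populations have one model that gives every UE zero loss. Conventional FL still needs $\Omega(K_0)$ rounds on them, whatever the value of $d$.
\end{rem}

\section{Accelerated Meta-Averaging (AMA)}\label{sec:4}

\subsection{Problem Decoupling}

As in~\cite{denevi,zhou,dinh}, we separate training from adaptation by the Moreau envelopes
\[
F_i(w)=\min_{u\in\W}\Big\{f_i(u)+\frac{\|u-w\|^2}{2\mu}\Big\},\qquad F=\E_iF_i.
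\]
They are convex on $\mathbb R^m$, with $1/\mu$-Lipschitz gradients. We require $8L\mu\le\tau^2$, and set $L=0$ under Assumption~\ref{as:lip}. A second parameter $H\in[1,\min\{K,M\}]$ limits the momentum of the BS.

There are three sub-problems. Adaptation from $w$ must nearly attain the value $F_i(w)$. A training UE must produce a useful direction from noisy samples. The BS must accelerate although it has no bound on the variance across UEs. The last point is handled by a positive quadratic term in~\eqref{eq:cert} below, which pays for that variance.

\subsection{Problem Solution}

\subsubsection{Local Routine}
Both kinds of local work use accelerated stochastic dual averaging, in the manner of~\cite{xiao,lan}. The routine takes a center $y\in\mathbb R^m$, a number $\chi\ge0$ and weights $a_1,\dots,a_T>0$. Put $A_t=\sum_{j\le t}a_j$ and $\nu_t=1+\chi A_t$, and let $\Pi$ be the projection onto $\W$. Starting from $v_0=\theta_0=\Pi(y)$, it computes
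\begin{align*}
x_t&=(A_{t-1}\theta_{t-1}+a_tv_{t-1})/A_t,\\
v_t&=\Pi\Big(y-\frac1{\nu_t}\sum_{j\le t}a_j\tilde\nabla f_i(x_j)\Big),\\
\theta_t&=(A_{t-1}\theta_{t-1}+a_tv_t)/A_t.
\end{align*}
All these points lie in $\W$, and $v_t$ minimizes over $\W$ the function
\begin{align*}
\Psi_t(u)={}&\sum_{j\le t}a_j\big[f_i(x_j)+\ip{\tilde\nabla f_i(x_j)}{u-x_j}\big]\\
&+\frac{\nu_t}2\|u-y\|^2.
\end{align*}

\begin{lem}\label{lem:local}
Let $\psi(u)=f_i(u)+\frac\chi2\|u-y\|^2$. If $2La_t^2\le A_t\nu_{t-1}$ for all $t$, then
\[
A_T\,\E\psi(\theta_T)\le\E\Psi_T(v_T)+5\sigma^2\sum_{t=1}^T\frac{a_t^2}{\nu_{t-1}}.
\]
\end{lem}

\begin{IEEEproof}
Put $h=v_t-v_{t-1}$ and $\xi=\tilde\nabla f_i(x_t)-\nabla f_i(x_t)$. By strong convexity of $\Psi_{t-1}$,
\begin{align*}
\Psi_t(v_t)\ge{}&\Psi_{t-1}(v_{t-1})+\tfrac{\nu_{t-1}}2\|h\|^2+\tfrac{\chi a_t}2\|v_t-y\|^2\\
&+a_t\big[f_i(x_t)+\ip{\tilde\nabla f_i(x_t)}{v_t-x_t}\big].
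\end{align*}
Since $\theta_t-x_t=a_th/A_t$, smoothness and convexity give
\begin{align*}
A_t\psi(\theta_t)\le{}&A_{t-1}\psi(\theta_{t-1})+\tfrac{La_t^2}{2A_t}\|h\|^2+\tfrac{\chi a_t}2\|v_t-y\|^2\\
&+a_t\big[f_i(x_t)+\ip{\nabla f_i(x_t)}{v_t-x_t}\big].
\end{align*}
Thus step $t$ increases $A_t\psi(\theta_t)-\Psi_t(v_t)$ by at most
\[
-a_t\ip{\xi}{v_{t-1}-x_t}+a_t\|\xi\|\|h\|-\tfrac{\nu_{t-1}}4\|h\|^2.
\]
The first term has mean zero, and the rest is at most $a_t^2\|\xi\|^2/\nu_{t-1}$.

Under Assumption~\ref{as:lip}, the term containing $L$ is replaced by $2\sigma a_t\|h\|$. The rest is then at most $a_t^2(\|\xi\|+2\sigma)^2/(2\nu_{t-1})$, whose mean is at most $5\sigma^2a_t^2/\nu_{t-1}$. In both cases, sum over $t$ and use $\Psi_0(v_0)\ge0$.
\end{IEEEproof}

\subsubsection{Adaptation}
The UE runs the routine with $T=\tau$, $\chi=0$ and $a_t=2\mu t/(\tau(\tau+1))$. Each gradient is an average of $s/\tau$ samples. The output is $\theta_\tau$.

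\begin{lem}\label{lem:adapt}
Adaptation with center $y$ satisfies $\E f_i(\theta_\tau)\le F_i(y)+7\mu\sigma^2/s$.
\end{lem}

\begin{IEEEproof}
The condition $8L\mu\le\tau^2$ gives $2La_t^2\le A_t$. Also $A_\tau=\mu$ and $\sum_ta_t^2\le4\mu^2/(3\tau)$. For fixed $u\in\W$,
\[
\E\Psi_\tau(v_\tau)\le\E\Psi_\tau(u)\le\mu f_i(u)+\tfrac12\|u-y\|^2.
\]
Apply Lemma~\ref{lem:local} with variance $\sigma^2\tau/s$ and minimize over $u$.
\end{IEEEproof}

\subsubsection{Local Training}
The UE runs the routine with $T=d$, $\chi=1/\mu$ and $A_t=\mu\zeta_t^2$, where $\zeta_0=0$ and
\[
\zeta_t=\zeta_{t-1}+\min\Big\{\frac{\sqrt{1+\zeta_{t-1}^2}}{\tau},\Lambda\Big\},\qquad\Lambda=\frac{8\sqrt H}{d}.
\]
Under Assumption~\ref{as:lip}, $\tau$ is replaced by $1$ here and in the next proof. The UE uploads
\[
g=(y-v_d)/\mu',\qquad\mu'=A_d/\nu_d.
\]

\begin{lem}\label{lem:train}
Let $d$ be as in Theorem~\ref{thm:upper} and put $\delta=180\mu\sigma^2/d$. Then $\mu'\ge\mu(1-\frac1{16H})$, and for every $u\in\W$,
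\begin{equation}\label{eq:cert}
f_i(u)\ge F_i(y)+\ip{\E g}{u-y}+\frac{\mu'}2\E\|g\|^2-\delta.
\end{equation}
\end{lem}

\begin{IEEEproof}
We have $\nu_t=1+\zeta_t^2$ and $a_t\le2\mu\zeta_t(\zeta_t-\zeta_{t-1})$. Hence
\[
2La_t^2\le8L\mu A_t(\zeta_t-\zeta_{t-1})^2\le A_t\nu_{t-1}.
\]
Since $\zeta_t+\zeta_{t-1}\le3\sqrt{\nu_{t-1}}$, we also have $a_t^2/\nu_{t-1}\le9\mu^2\Lambda^2$.

The steps with increment below $\Lambda$ form an initial segment. Each multiplies $1+\zeta_t$ by at least $1+1/(\sqrt2\tau)\ge e^{1/(2\tau)}$. If $t$ is such a step, then
\[
e^{(t-1)/(2\tau)}\le1+\zeta_{t-1}\le\sqrt2\,\tau\Lambda\le\sqrt H,
\]
so $t\le1+\tau\ln H\le d/2$. Therefore $\zeta_d\ge\Lambda d/2=4\sqrt H$. This proves the bound on $\mu'=\mu(1-1/\nu_d)$. It also shows, by Lemma~\ref{lem:local}, that
\[
F_i(y)\le\E\psi(\theta_d)\le\E\Psi_d(v_d)/A_d+\delta.
\]

Write $\Psi_d(u)/A_d=\ell(u)+\|u-y\|^2/(2\mu')$ with $\ell$ affine. For $u\in\W$, optimality of $v_d$ gives
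\begin{align*}
\ell(u)&\ge\ell(v_d)+\ip{g}{u-v_d}\\
&=\Psi_d(v_d)/A_d+\ip{g}{u-y}+\tfrac{\mu'}2\|g\|^2.
\end{align*}
Take expectations and use $\E\ell(u)\le f_i(u)$.
\end{IEEEproof}

\subsection{AMA Implementation}

\begin{algorithm}[h]
\caption{Accelerated Meta-Averaging (AMA)}\label{alg}
\SetKwInOut{Input}{Input}
\Input{$\mu$ and $H$ from \eqref{eq:H} and \eqref{eq:mu}.}
$w_0:=z_0:=0$ and $H_k:=\min\{H,(k+1)/2\}$\;
\For{$k=1,\dots,K$}{
The BS sends $y_k:=(1-1/H_k)w_{k-1}+z_{k-1}/H_k$\;
Each selected UE trains with center $y_k$ and uploads $g_k^i$\;
$\hat g_k:=M^{-1}\sum_{i\text{ decoded}}g_k^i$\;
$w_k:=y_k-\frac\mu8\hat g_k$ and $z_k:=z_{k-1}-\frac{\mu H_k}8\hat g_k$\;
}
$\omega_k:=H_k^2-H_{k+1}^2+H_{k+1}$ for $k<K$, and $\omega_K:=H_K^2$\;
The BS sends $\hat w:=\sum_k\omega_kw_k/\sum_k\omega_k$\;
Every UE adapts with center $\hat w$\;
\end{algorithm}

Capping the momentum to limit the accumulation of errors is the idea of intermediate gradient methods~\cite{devolder}. The interplay of acceleration and batch size is related to the analysis of interpolation learning in~\cite{ws21}.

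\begin{lem}\label{lem:server}
Let $d$ be as in Theorem~\ref{thm:upper}. For any admissible $\mu$ and $H$,
\[
\E F(\hat w)\le f^*_\Delta+\frac{\Delta^2}\mu+\frac{16R^2}{\mu KH}+\frac{225\mu H\sigma^2}{d}.
\]
\end{lem}

\begin{IEEEproof}
For $x\in\mathbb R^m$ and $\lambda>0$, Young's inequality and~\eqref{eq:cert} give
\begin{align}
f_i(u)+\frac{\|u-x\|^2}{2\lambda}\ge{}&F_i(y)+\ip{\E g}{x-y}\nonumber\\
&+\frac{\mu'-\lambda}2\E\|g\|^2-\delta.\label{eq:young}
\end{align}
Condition on the past before round $k$ and write $y=y_k$. Let $\bar g$ and $V$ be the mean and the mean squared norm of the upload of a uniformly random UE. Put $\varepsilon=\delta+\mu V/(32H)$. Taking $\lambda=\mu$ in~\eqref{eq:young}, minimizing over $u$ and averaging over $i$ yields
\begin{equation}\label{eq:minor}
F(x)\ge F(y)+\ip{\bar g}{x-y}-\varepsilon\quad\text{for all }x.
\end{equation}
Let $w^*$ and $(u_i)$ attain~\eqref{eq:bench}, and put $\bar f=f^*_\Delta+\Delta^2/\mu$. Taking $\lambda=\mu/2$, $x=w^*$ and $u=u_i$ yields
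\begin{equation}\label{eq:bonus}
\bar f\ge F(y)+\ip{\bar g}{w^*-y}+\tfrac{7\mu}{32}V-\delta.
\end{equation}
Under sampling without replacement, two distinct uploads have expected inner product at most $\|\bar g\|^2$. Hence
\begin{equation}\label{eq:var}
\E\hat g_k=\bar g,\qquad\E\|\hat g_k\|^2\le\|\bar g\|^2+V/M.
\end{equation}

Compare~\eqref{eq:minor} with the smoothness upper bound at $x=y+\mu(\bar g-\nabla F(y))$. This gives $\|\bar g-\nabla F(y)\|^2\le2\varepsilon/\mu$, and so $\ip{\nabla F(y)}{\bar g}\ge\frac34\|\bar g\|^2-2\varepsilon/\mu$. By smoothness,
\begin{equation}\label{eq:desc}
\E F(w_k)\le F(y)-\tfrac{3\mu}{32}\|\bar g\|^2+\tfrac\varepsilon4+\tfrac\mu{128}\E\|\hat g_k\|^2.
\end{equation}
Add~\eqref{eq:bonus} to $H_k-1$ times~\eqref{eq:minor} at $x=w_{k-1}$. Since $\delta\le\varepsilon$,
\begin{align*}
H_kF(y)\le{}&(H_k-1)F(w_{k-1})+\bar f\\
&+\ip{\bar g}{z_{k-1}-w^*}+H_k\varepsilon-\tfrac{7\mu}{32}V.
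\end{align*}
With $D_k=\|z_k-w^*\|^2$, the update of $z_k$ gives
\[
\ip{\bar g}{z_{k-1}-w^*}=\frac{4(D_{k-1}-\E D_k)}{\mu H_k}+\frac{\mu H_k}{16}\E\|\hat g_k\|^2.
\]
Insert these two relations and~\eqref{eq:var} into $H_k$ times~\eqref{eq:desc}. The coefficient of $\|\bar g\|^2$ is $-3\mu H_k/128$. The coefficient of $V$ is
\[
\frac{\mu}{128}\Big(\frac{9H_k}{M}+\frac{5H_k}{H}-28\Big)<0.
\]
Both terms can be dropped. Multiply by $H_k$, take full expectations and put $X_k=\E F(w_k)-\bar f$. Then
\[
H_k^2X_k\le(H_k^2-H_k)X_{k-1}+\tfrac4\mu\E[D_{k-1}-D_k]+\tfrac54H_k^2\delta.
\]
Since $H_1=1$, summation gives
\[
\sum_k\omega_kX_k\le\frac{4R^2}\mu+\frac54H\delta\sum_kH_k.
\]
The weights are positive because $H_{k+1}-H_k\le\frac12$, and their sum is $\sum_kH_k$. This sum is at least $KH/4$ because $H_k\ge Hk/(2K)$. Jensen's inequality finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
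Put $\varrho^2=\Delta^2+R^2/(KH)$. By Lemmas~\ref{lem:adapt} and~\ref{lem:server}, the excess loss is at most
\[
16\varrho^2/\mu+225\mu\sigma^2(1/s+H/d).
\]
Reading division by zero as $+\infty$, choose
\begin{align}
H&=\min\big\{K,\,M,\,\max\{1,R^2/(K\Delta^2)\}\big\},\label{eq:H}\\
\mu&=\min\Big\{\frac{\tau^2}{8L},\,\frac{\varrho}{\sigma\sqrt{1/s+H/d}}\Big\}.\label{eq:mu}
\end{align}
The excess loss is then at most
\[
C\big(L\varrho^2/\tau^2+\sigma\varrho/\sqrt s+\sigma\varrho\sqrt{H/d}\big).
\]
By~\eqref{eq:H}, $\varrho^2\le2\rho^2$ and $\varrho^2H\le\Delta^2+2R^2/K$. Together with $s\le d$, this gives $C\mathcal B$.
\end{IEEEproof}

\section{Performance Evaluation}\label{sec:5}

\subsection{Settings}

Our evaluation is analytical. We take $\Delta=0$ and Assumption~\ref{as:smooth}. To give conventional FL its best case, we also assume
\begin{equation}\label{eq:large}
\|\nabla f_i\|\le B\ \text{on }\W,\qquad M\ge\frac{7K_0(B^2+\sigma^2)}{L\epsilon},
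\end{equation}
for some $B\ge2LR$. Theorem~\ref{thm:lower} still applies, because each of its losses is $L$-smooth with a global minimizer in $\W$. We now treat $(\tau,s)$ as a budget. A protocol may use any part of it with at most $d$ samples, or may skip adaptation.

\subsection{Learning Time Comparisons}

Let $S_0=K_0+\sigma^2R^2/\epsilon^2$. This is the order of the number of samples that accelerated stochastic gradient descent uses on a single device~\cite{lan}.

\begin{cor}\label{cor:time}
In this setting, the optimal value of (P1) is within a factor $C\ln(en)$ of
\[
\min\Big\{K_0(\tcom+\tcmp),\ \Big(1+\frac{K_0}\Gamma\Big)\tcom+S_0\tcmp\Big\}.
\]
The first entry is attained by conventional FL, and the second, when it is smaller, by AMA.
\end{cor}

\begin{IEEEproof}
For the first entry, take $d=1$ and $K=\lceil3K_0\rceil$. The BS runs $K$ steps of the adaptation routine on $\E_if_i$, with center $0$ and $\mu=K^2/(8L)$. It uses the sum of the decoded gradients divided by $M$, which has variance at most $(B^2+\sigma^2)/M$ as in~\eqref{eq:var}. By Lemma~\ref{lem:adapt} and~\eqref{eq:large}, the error is at most
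\[
\frac{4LR^2}{K^2}+\frac{7K(B^2+\sigma^2)}{8LM}\le\epsilon.
\]
If $\Gamma<1$, the first entry is the minimum, and Corollary~\ref{cor:rounds} shows that it is optimal. So let $\Gamma\ge1$.

Put $g=\min\{\Gamma,K_0\}$. Run AMA with $\tau'=\lceil g\rceil$ adaptation steps and
\[
s'=\tau'\max\big\{1,\lfloor g^2\sigma^2/(L\epsilon\tau')\rfloor\big\}\le s
\]
samples. Take $K=\lceil CK_0/g\rceil$ and
\[
d=\big\lceil\max\{s',\,12\tau'\ln(eK),\,C\sigma^2R^2/(K\epsilon^2)\}\big\rceil.
\]
Since $n\ge M\ge K_0$, Theorem~\ref{thm:upper} gives error at most $\epsilon$, and $Kd\le CS_0\ln(en)$.

Conversely, consider any feasible protocol. If $K\ge cK_0/\ln(en)$, its time is at least the first entry times $c/\ln(en)$. Otherwise, for small enough $c$, it must use adaptation, and the last term of~\eqref{eq:lower} forces $Kd\ge c\sigma^2R^2/\epsilon^2$. It has at most $d$ adaptation steps, so Corollary~\ref{cor:rounds} gives both $Kd\ge cK_0$ and $K\ge c(1+K_0/\Gamma)$. Its time is thus at least $c$ times the second entry.
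\end{IEEEproof}

Up to the logarithmic factor, adaptation gives a large gain in worst-case learning time exactly when $K_0\gg1$, $\Gamma\gg1$ and $K_0\tcom\gg S_0\tcmp$. The last condition says that conventional FL spends much longer on uploads than one device would spend learning alone.

\section{Conclusions}\label{sec:6}

We have quantified the benefit of adaptation for convex FL with uniformly sampled UEs. With enough training samples and uploads, it divides the number of rounds by $\min\{\tau,\sqrt{sL\epsilon}/\sigma\}$ whenever this factor lies between $1$ and $K_0$. One learned initial model achieves this gain, and no richer message improves its order.

The lower bounds need high dimension and a population in which most UEs never train. They do not impose the Lipschitz Hessians assumed in~\cite{you}. For smooth losses and small cohorts, our two bounds need not match when the noise terms exceed the caps in~\eqref{eq:lower}. We also do not know whether the factor $\ln(eK)$ in the condition on $d$ is necessary.

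\section*{Appendix}

We prove Theorem~\ref{thm:lower}. It suffices to prove each term of~\eqref{eq:lower} separately. Hiding random directions behind a flat part of the loss follows~\cite{ws16}. The new step is to give each UE its own orthonormal dilation of a shared chain, and then to replace every link by a private chain. The dilation stops training UEs from advancing on their own. The private chains stop new UEs from exploiting the dilation.

\subsection{Gaussian Embedding}

Let $|\mathcal U|=4Kn$. Let $\V$ be a finite-dimensional Euclidean space that does not depend on $m$. Let $Z:\V\to\mathbb R^m$ be a matrix with independent $N(0,1/m)$ entries. We write \emph{w.h.p.} for probability tending to one as $m\to\infty$, uniformly over protocols. Since $Z^\top Z\to I$ in probability, $\|Z\|\le3/2$ w.h.p.

Our losses depend on $Z$ and are non-negative. W.h.p.\ they satisfy the assumptions and have $f^*_\Delta=0$. We show that a uniformly random \emph{test UE} has the claimed loss with probability at least $1/4-o(1)$. Averaging then gives, for large $m$, a valid $Z$ on which the protocol has at least one fifth of that excess loss.

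The estimator $\mathcal O_\pi$ returns $\nabla f_i(x)/\pi$ with probability $\pi$, and $0$ otherwise. It is unbiased, with second moment $\|\nabla f_i(x)\|^2/\pi$.

Condition on the cohorts, the decoding events, the coins of the estimator, the randomness of the protocol and the test UE. Only $Z$ remains random. For a subspace $S\subseteq\V$, call a quantity \emph{$S$-known} if w.h.p.\ it equals a function of $Z|_S$. Let $P_S$ be the orthogonal projection onto $S$. For $b\in\V$, the Gaussian vector $Z(b-P_Sb)$ is independent of $Z|_S$. Its inner product with a $\W$-valued function of $Z|_S$ has variance at most $\|b\|^2R^2/m$. Hence every $S$-known $x\in\W$ satisfies
\begin{equation}\label{eq:hide}
|\ip{Zb}{x}|\le R\|P_Sb\|+o(1)\quad\text{w.h.p.}
\end{equation}
The number of queries does not depend on $m$, so we may use~\eqref{eq:hide} inductively for all of them.

\subsection{Private Chains}

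Suppose that each UE $i$ has orthonormal vectors $p_{i,1},\dots,p_{i,J}$ and a target $u_i$ in a space $\V_0$, with $\|u_i\|\le R/2$. Fix an integer $N\ge1$. Form $\V$ by adding to $\V_0$ a new orthogonal summand $\V_{i,j}$ of dimension $N-1$ for every pair $(i,j)$.

Choose an orthonormal basis $o_{i,j,1},\dots,o_{i,j,N}$ of $\spn(p_{i,j})\oplus\V_{i,j}$ whose sum is $\sqrt Np_{i,j}$. All these vectors of one UE are orthonormal, and $o_{i,j,l}-p_{i,j}/\sqrt N\in\V_{i,j}$. Define the \emph{links}
\[
b_{i,j,1}=o_{i,j,1},\qquad b_{i,j,l}=o_{i,j,l}-o_{i,j,l-1}\quad(l\ge2).
\]
Links with $l\ge2$ lie in $\V_{i,j}$. The sum of all links of UE $i$ is $\bar b_i=\sum_jo_{i,j,N}$. In our examples, $\gamma=\ip{\bar b_i}{u_i}$ is positive and independent of $i$.

Put $\eta=\gamma/(8JN)$. Let $r_i(x)\in\mathbb R^{JN}$ have the entries $\ip{Zb_{i,j,l}}{x}-\ip{b_{i,j,l}}{u_i}$. For $G\in(0,\infty]$, let $h(z)=\int_0^z\min\{Lt/9,G\}\,dt$, and define
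\[
f_i(x)=h\big(\operatorname{dist}(r_i(x),[-\eta,\eta]^{JN})\big).
\]
As a function of $r_i$, this is a Moreau envelope of $G$ times the distance to the cube, or of the indicator of the cube if $G=\infty$. It is therefore convex, $L/9$-smooth and $G$-Lipschitz. The matrix of links has norm at most $2$. So w.h.p.\ $f_i$ is convex, $L$-smooth and $3G$-Lipschitz, with $Zu_i\in\W$ and $f_i(Zu_i)=0$. Also
\begin{equation}\label{eq:huber}
h(z)\ge\tfrac12\min\{Lz^2/9,\,Gz\}.
\end{equation}

An entry of $r_i(x)$ inside $(-\eta,\eta)$ does not affect the gradient. Thus~\eqref{eq:hide} gives the following rule.

\smallskip
\noindent\emph{Discovery rule.} If $x$ is $S$-known, then $\nabla f_i(x)$ is $S'$-known. Here $S'$ is spanned by $S$ and those links of UE $i$ that are not orthogonal to $S+\spn(u_i)$.
\smallskip

\begin{lem}\label{lem:barrier}
Let UE $i$ take no part in training and receive at most $N-1$ batches of gradients. Suppose that the final broadcast is $S$-known, where $S\perp\V_{i,j}$ for all $j$. Put
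\[
S^+=S+\spn\{o_{i,j,l}:j\le J,\ l\le N-1\}.
\]
If $R\|P_{S^+}\bar b_i\|\le\gamma/2$, then w.h.p.\ $f_i(\theta_i)\ge h\big(\gamma/(4\sqrt{JN})\big)$.
\end{lem}

\begin{IEEEproof}
We claim that after $t$ batches, all that the UE holds is known from $S+\spn\{o_{i,j,l}:j\le J,\ l\le t\}$. Indeed, every link with $l\ge t+2$ is orthogonal to this space and to $u_i$, so the discovery rule gives the induction step. Hence $\theta_i$ is $S^+$-known.

The entries of $r_i(\theta_i)$ sum to $\ip{Z\bar b_i}{\theta_i}-\gamma$, which is at most $-\gamma/2+o(1)$ by~\eqref{eq:hide}. The entries of any point of the cube sum to at least $-\gamma/8$. By the Cauchy--Schwarz inequality, the distance is at least $(3\gamma/8-o(1))/\sqrt{JN}$.
\end{IEEEproof}

\subsection{The Three Parts of the Effective Distance}

With probability at least $3/4$, the test UE never trains. By Markov's inequality, with probability at least $3/4$ at most $Q=4KM$ uploads are decoded. We work on the intersection of these events, which has probability at least $1/2$. In the first two constructions, all UEs have the same target, so $f^*_\Delta=0$ w.h.p.

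\subsubsection{Rounds}
Let $J=K+1$, let $e_1,\dots,e_J$ be orthonormal, and put $e_0=0$. The vectors $(e_j-e_{j-1})/2$ have a Gram matrix $\Sigma\preceq I$. Give each UE its own orthogonal copy of $\mathbb R^J$, containing vectors $p'_{i,j}$ with Gram matrix $I-\Sigma$. Then
\[
p_{i,j}=\tfrac12(e_j-e_{j-1})+p'_{i,j},\qquad j=1,\dots,J,
\]
are orthonormal. This is the classical Naimark dilation. The common target is $u=\frac R{2\sqrt J}\sum_je_j$, so $\gamma=R/(4\sqrt{JN})$.

Let $S_k$ be spanned by $e_1,\dots,e_k$ and by the vectors $o_{i,j,l}$ with $j\le k$, over all UEs $i$ that ever train. We claim that everything held by any party after round $k$ is $S_k$-known. This is clear for $k=0$.

Let UE $i$ train in round $k+1$, and put $S=S_k+\spn\{o_{i,k+1,l}:l\le N\}$. For $j\ge k+2$, the vector $o_{i,j,l}$ is orthogonal to $u$ and to $e_1,\dots,e_k$. It is orthogonal to the vectors of other UEs that generate $S_k$, since their shared parts lie in $\spn(e_1,\dots,e_k)$. By the dilation, it is also orthogonal to every $o_{i,j',l'}$ with $j'\le k+1$. So all links with $j\ge k+2$ are orthogonal to $S+\spn(u)$, and all other links of UE $i$ lie in $S$. By the discovery rule, all its queries and answers in this round are $S$-known, whatever $d$ is. Since $S\subseteq S_{k+1}$, the claim follows.

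Now let $i$ be the test UE. Apart from components in its own private spaces, $\bar b_i$ equals $e_{K+1}/(2\sqrt N)$. Hence $\bar b_i\perp S_K$. Also $\bar b_i\perp o_{i,j,l}$ for $l<N$. Lemma~\ref{lem:barrier} applies with $S=S_K$, and
\[
\frac{\gamma}{4\sqrt{JN}}=\frac{R}{16JN}\ge\frac{R}{32KN}.
\]

\subsubsection{Uploads}
Let $J=1$, and let $e$ and $e^{(i)}$, $i\in\mathcal U$, be orthonormal. Put $\kappa^2=1/(16Q+1)$ and
\[
p_{i,1}=\kappa e+\sqrt{1-\kappa^2}\,e^{(i)},\qquad u=Re/2.
\]
Then $\gamma=\kappa R/(2\sqrt N)$. Let $\mathcal D$ be the set of UEs with a decoded upload, so $|\mathcal D|\le Q$. All broadcasts are determined by the losses of these UEs. They are therefore $S$-known for $S=\spn\{o_{i',1,l}:i'\in\mathcal D,\ l\le N\}$.

Let $i$ be the test UE. Any $x\in S^+$ is a sum of $\sum_{i'\in\mathcal D}\alpha_{i'}p_{i',1}$, of vectors in the spaces $\V_{i',1}$ with $i'\in\mathcal D$, and of multiples of $o_{i,1,l}$ with $l<N$. Thus
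\[
\ip{\bar b_i}{x}=\frac{\kappa^2}{\sqrt N}\sum_{i'}\alpha_{i'},\qquad
\|x\|^2\ge(1-\kappa^2)\sum_{i'}\alpha_{i'}^2.
\]
It follows that
\[
R\|P_{S^+}\bar b_i\|\le\frac{R\kappa^2\sqrt Q}{\sqrt{N(1-\kappa^2)}}=\frac\gamma2.
\]
Lemma~\ref{lem:barrier} applies, and
\[
\frac{\gamma}{4\sqrt N}=\frac{\kappa R}{8N}\ge\frac{R}{65N\sqrt{KM}}.
\]

\subsubsection{Spread}
Let $\Delta>0$, $J=1$, $p_{i,1}=e^{(i)}$ and $u_i=\Delta e^{(i)}/2$. W.h.p.\ the models $Zu_i$ lie within $\Delta$ of the origin, so $f^*_\Delta=0$. Let $S$ be spanned by the links of all UEs other than the test UE. Then $P_{S^+}\bar b_i=0$, and Lemma~\ref{lem:barrier} applies with $\gamma/(4\sqrt N)=\Delta/(8N)$.

\subsection{The First Two Terms}

Choose the construction that belongs to the largest part of $\rho$. On the event above, a test UE that receives at most $N-1$ batches has, w.h.p.,
\begin{equation}\label{eq:final}
f_i(\theta_i)\ge h\big(\rho/(200N)\big).
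\end{equation}
Take exact gradients, $G=\infty$ and $N=\tau+1$. Then~\eqref{eq:huber} gives $cL\rho^2/\tau^2$. Taking $N=1$ instead gives $cL\rho^2$ for conventional FL.

For the second term, take $N=1$, the estimator $\mathcal O_\pi$ with $\pi=1/(2s)$, and $G=\sigma\sqrt\pi/3$. The second moment is at most $\sigma^2$. With probability at least $1/2$, independently of the event above, all $s$ coins of the test UE fail and it receives no gradient. Then~\eqref{eq:huber} and~\eqref{eq:final} give $c\min\{L\rho^2,\sigma\rho/\sqrt s\}$.

\subsection{The Third Term}

This term is essentially the bound of~\cite{wbss} for identical UEs. We include a short proof for our model, using a smoothed Nemirovski function~\cite{guzman}. Put
\begin{gather*}
\lambda=\min\{d,\ln(en)\},\qquad\pi=\lambda/d,\qquad J=\lceil8K\lambda\rceil,\\
\beta=\frac R{2\sqrt J},\quad\eta=\frac\beta{8J},\quad G=\min\Big\{\frac{2\sigma\sqrt\pi}3,\frac{4L\eta}9\Big\}.
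\end{gather*}
Let $\V=\mathbb R^J$ and $r_j(x)=\beta-3j\eta-\ip{Ze_j}{x}$. Every UE has the estimator $\mathcal O_\pi$ and the loss
\[
f(x)=G\max_{\omega\ge0,\ \sum_j\omega_j\le1}\Big\{\sum_j\omega_jr_j(x)-\frac\eta2\|\omega\|^2\Big\}.
\]
This function is convex and non-negative. W.h.p.\ it is $L$-smooth and $\frac32G$-Lipschitz, so the second moment is at most $\sigma^2$. W.h.p.\ it also vanishes at $\beta Z\sum_je_j\in\W$.

Let $x$ be $\spn(e_1,\dots,e_k)$-known, with $k<J$. By~\eqref{eq:hide}, w.h.p.\ $|\ip{Ze_j}{x}|<\eta$ for all $j>k$. Then $r_j<r_{k+1}-\eta$ for $j\ge k+2$. The maximizer has the form $\omega_j=(r_j-t)_+/\eta$, and $\omega_{k+1}\le1$ forces $t\ge r_{k+1}-\eta$. So $\omega_j=0$ for $j\ge k+2$, and $\nabla f(x)$ is $\spn(e_1,\dots,e_{k+1})$-known. Moreover,
\[
f(x)\ge G(r_J(x)-\eta/2)\ge G\beta/3.
\]

One round therefore raises $k$ by at most the maximum of $n$ variables with law $\mathrm{Bin}(d,\pi)$. By Jensen's inequality for the exponential function, this maximum has mean at most $\min\{d,\ln n+(e-1)\lambda\}\le3\lambda$. Adaptation adds at most $s\pi\le\lambda$ in expectation. By Markov's inequality, the final index is below $J$ with probability at least $1/2$. In that case, since $J\le9K\lambda$, the loss is w.h.p.\ at least
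\[
\frac{G\beta}3\ge c\min\Big\{\frac{\sigma R}{\sqrt{Kd}},\frac{LR^2}{K^2\ln^2(en)}\Big\}.
\]
This completes the proof of Theorem~\ref{thm:lower}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\footnotesize
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{wps} B. Woodworth, K. K. Patel, and N. Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' in \emph{NeurIPS}, 2020.
\bibitem{patel} K. K. Patel \emph{et al.}, ``The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication,'' arXiv:2405.11667, 2024.
\bibitem{finn} C. Finn, P. Abbeel, and S. Levine, ``Model-agnostic meta-learning for fast adaptation of deep networks,'' in \emph{ICML}, 2017.
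\bibitem{jiang} Y. Jiang, J. Kone\v{c}n\'y, K. Rush, and S. Kannan, ``Improving federated learning personalization via model agnostic meta learning,'' arXiv:1909.12488, 2019.
\bibitem{fallah} A. Fallah, A. Mokhtari, and A. Ozdaglar, ``Personalized federated learning: A meta-learning approach,'' arXiv:2002.07948, 2020.
\bibitem{you} C. You, K. Guo, G. Feng, P. Yang, and T. Q. S. Quek, ``Automated federated learning in mobile edge networks --- fast adaptation and convergence,'' arXiv:2303.12999, 2023.
\bibitem{wang} B. Wang, Z. Yuan, Y. Ying, and T. Yang, ``Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{denevi} G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil, ``Learning-to-learn stochastic gradient descent with biased regularization,'' in \emph{ICML}, 2019.
\bibitem{zhou} P. Zhou, X. Yuan, H. Xu, S. Yan, and J. Feng, ``Efficient meta learning via minibatch proximal update,'' in \emph{NeurIPS}, 2019.
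\bibitem{dinh} C. T. Dinh, N. H. Tran, and T. D. Nguyen, ``Personalized federated learning with Moreau envelopes,'' in \emph{NeurIPS}, 2020.
\bibitem{khodak} M. Khodak, M.-F. Balcan, and A. Talwalkar, ``Adaptive gradient-based meta-learning methods,'' in \emph{NeurIPS}, 2019.
\bibitem{hanzely0} F. Hanzely and P. Richt\'arik, ``Federated learning of a mixture of global and local models,'' arXiv:2002.05516, 2020.
\bibitem{hanzely} F. Hanzely, S. Hanzely, S. Horv\'ath, and P. Richt\'arik, ``Lower bounds and optimal algorithms for personalized federated learning,'' in \emph{NeurIPS}, 2020.
\bibitem{charles} Z. Charles and J. Kone\v{c}n\'y, ``Convergence and accuracy trade-offs in federated learning and meta-learning,'' in \emph{AISTATS}, 2021.
\bibitem{yu} X. Yu, Z. He, Y. Sun, L. Xue, and R. Li, ``Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees,'' in \emph{ICML}, 2025.
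\bibitem{wbss} B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' in \emph{COLT}, 2021.
\bibitem{xiao} L. Xiao, ``Dual averaging methods for regularized stochastic learning and online optimization,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
\bibitem{lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol. 133, 2012.
\bibitem{devolder} O. Devolder, F. Glineur, and Y. Nesterov, ``Intermediate gradient methods for smooth convex problems with inexact oracle,'' CORE Discussion Paper, 2013.
\bibitem{ws21} B. Woodworth and N. Srebro, ``An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning,'' in \emph{NeurIPS}, 2021.
\bibitem{ws16} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
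\bibitem{guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, 2015.
\end{thebibliography}

\end{document}
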